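# Trading speed for processors: partitioning sporadic tasks upon heterogeneous multiprocessors

Claude

*Autonomous unpublished manuscript*

**Abstract** The partitioning of constrained-deadline sporadic tasks upon unrelated processors is studied when an algorithm receives extra copies of each processor, but little or no extra speed. A randomized polynomial-time algorithm is given that partitions every feasible system upon $O(\sqrt{\log(1/\varepsilon)})$ copies at speed $1+\varepsilon$. At unit speed, $O(\min\{\log n,\log\log\Delta\})$ copies suffice, where $n$ is the number of tasks and $\Delta$ is the ratio of the largest to the smallest deadline. Unless NP ⊆ BPP, the dependence on $n$, and on fixed $\varepsilon$ and $\Delta$, is optimal up to constant factors. For $K$ types of processors, a deterministic algorithm needs only $O(K)$ copies at unit speed. In particular, the minimum number of identical processors required by a constrained-deadline system can be approximated within a constant factor.

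**Keywords** task partitioning · sporadic tasks · unrelated machines · processor augmentation · LP rounding · hardness of approximation

## 1 Introduction

A designer who maps real-time software onto a heterogeneous multicore platform faces an intractable problem, and must in general provide more resources than an optimal mapping would use. The usual measure of this overhead is processor speed. However, cores that are several times faster may not exist, whereas more cores of an existing kind can often be added.

We ask how many additional cores a polynomial-time algorithm needs in order to partition *constrained-deadline* sporadic tasks under earliest deadline first (EDF) scheduling. For implicit deadlines, the rounding of Lenstra, Shmoys and Tardos [16] shows that two copies of each processor are enough. For constrained deadlines, earlier research falls into two groups.

- Work on *unrelated* processors concerns speed. Marchetti-Spaccamela et al. [17] obtained a speedup bound of 12.9 and showed that any bound below 2 is NP-hard to achieve. Baruah, Bonifaci, Bruni and Marchetti-Spaccamela [2] lowered the upper bound to 7.83. They also gave integer linear programs with speedup $1+\varepsilon$, which must be solved exactly.
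- Work on the *number* of processors concerns identical platforms. Chen, Bansal, Chakraborty and von der Brüggen [6] gave approximation ratios that depend on the task parameters and are unbounded in general. They also ruled out ratios below 2, unless P = NP. To our knowledge, no constant ratio was known.

A speedup bound does not translate into a bound on unit-speed processors. Indeed, $n$ tasks may fit upon one processor of speed $1+\varepsilon$ and yet require $n$ processors of unit speed [6].

**Our approach.** A polynomial-size linear program (LP) covers the tasks fractionally by sets that are schedulable *without* speedup. The difficulty lies in rounding this cover for tasks whose execution time is close to their deadline. Upon processors of one type, we rank the sets by accumulated utilization and run first-fit within suitable ranges of ranks. Upon unrelated processors, we repeatedly halve the cover at random while controlling the tasks that drop out.

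**Our results.** An algorithm has *replication factor $\kappa$ at speed $f$* if, for every system that can be partitioned upon the given platform, it finds a partitioning upon $\kappa$ copies of each processor, each running $f$ times as fast. Table 1 lists our bounds. For unrelated processors they are tight up to constant factors. The lower bounds hold even for identical processors with affinity masks.

| Platform | Speed | Achievable factor | Lower bound |
|---|---|---|---|
| Identical | $1$ | $O(1)$ (Corollary 1) | $2$, from [6] |
| $K$ types | $1$ | $O(K)$ (Theorem 1) | |
| Unrelated | $1$ | $O(\log n)$ (Theorem 2) | $\Omega(\log n)$ (Theorem 4) |
| Unrelated | $1$ | $O(\log\log\Delta)$ (Theorem 2) | $\Omega(\log\log\Delta)$ (Theorem 5) |
| Unrelated | $1+\varepsilon$ | $O(\sqrt{\log(1/\varepsilon)})$ (Theorem 3) | $\Omega(\sqrt{\log(1/\varepsilon)})$ (Theorem 5) |

**Table 1** Summary of results. Theorems 2 and 3 use expected polynomial time. Theorem 4 and the bound from [6] assume P ≠ NP. Theorem 5 concerns fixed $\varepsilon$ and $\Delta$, and assumes NP ⊄ BPP.

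**Outline of the paper.** Section 2 fixes the model. Section 3 presents the LP and disposes of tasks with ample slack. Sections 4 and 5 round the LP for few processor types and for unrelated processors, respectively. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 System model, background, and notation

There are $n\ge2$ tasks and $m$ processors. Task $i$ has a period $p_i$, a relative deadline $d_i\le p_i$, and a worst-case execution time (WCET) $c_{ij}$ upon processor $j$. All parameters are positive rationals, except that $c_{ij}=\infty$ is allowed. Tasks are indexed so that $d_1\le\dots\le d_n$. Two processors have the same *type* if all their WCETs agree.

Some further notation:

- $u_{ij}:=c_{ij}/p_i$ is the *utilization*.
- $\sigma_{ij}:=d_i-c_{ij}$ is the *slack*, and $s_{ij}:=\sigma_{ij}/d_i$ the *relative slack*.
- $\Delta:=\max\{4,d_n/d_1\}$.

We omit $j$ when the processor is understood. The symbol $\log$ denotes the binary logarithm.

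The demand bound function is $\mathrm{dbf}_i(t):=\lfloor (t+p_i-d_i)/p_i\rfloor c_i$. A set $S$ is *feasible* upon a unit-speed processor, meaning that EDF meets all its deadlines, exactly when $\sum_{i\in S}\mathrm{dbf}_i(t)\le t$ for all $t\ge0$ [4]. Subsets of feasible sets are feasible, and a feasible set has total utilization at most 1.

Deciding feasibility is coNP-hard [10], so we work with a variant of the linear approximation of [1,3]. For a positive integer $\lambda$, call $S$ *$\lambda$-admissible* if

$$\sum_{h\in S,\ h<i}(c_h+u_hd_i)\le\lambda\sigma_i\qquad\text{for all } i\in S.$$

**Lemma 1** *(a) If $S$ is feasible, then for every $i\in S$,*

$$\sum_{h\in S,\,h<i}c_h\le\sigma_i\qquad\text{and}\qquad\sum_{h\in S,\,h<i}u_h\le2s_i.\tag{1}$$

*In particular, $S$ is 3-admissible.*

*(b) A $\lambda$-admissible set can be split in polynomial time into $\lambda$ feasible sets.*

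*Proof* (a) Feasibility at $t=d_i$ gives $\sum_{h\in S,h<i}\mathrm{dbf}_h(d_i)\le\sigma_i$. For $h<i$, write $\mathrm{dbf}_h(d_i)=kc_h$, where $k\ge1$. Then $d_i<d_h+kp_h\le2kp_h$, so $u_hd_i\le2\,\mathrm{dbf}_h(d_i)$. Both inequalities follow.

(b) Process the tasks in index order. Add task $i$ to whichever of $\lambda$ parts currently has the smallest value of $\sum_h(c_h+u_hd_i)$. By averaging, every part is 1-admissible.

Consider one part and a time $t$, and let $i$ be the part's last task with $d_i\le t$. (If there is none, the demand is zero.) The tasks up to $i$ have total utilization at most $s_i+u_i\le1$. Since $\mathrm{dbf}_h(t)\le c_h+u_h(t-d_h)$ for these tasks, the demand at $t$ is at most $c_i+\sigma_i+(t-d_i)=t$. □

Task $i$ is *tight* upon processor $j$ if $0\le s_{ij}<1/3$, and *loose* if $s_{ij}\ge1/3$.

## 3 An LP model for task partitioning

### 3.1 A review of a rounding result

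We shall repeatedly use the following form of iterative rounding, which comes from [14,17] and also underlies [2].

**Lemma 2** *Let $x\ge0$ assign each task fractionally to options, with $\sum_o x_{io}=1$. Let $A$ be a nonnegative matrix whose columns, indexed by the pairs $(i,o)$, have sums at most $\gamma>0$. One can find in polynomial time an integral assignment $\hat x$ within the support of $x$ such that every entry of $A\hat x-Ax$ is at most $\gamma$.*

*Proof* Freeze all integral variables. Suppose that $v>0$ variables remain, belonging to $v'$ tasks. The quantities $1-x_q$ of these variables sum to $v-v'>0$.

Discard each row $l$ with $\sum_qA_{lq}(1-x_q)\le\gamma$, where the sum is over remaining variables. Such a row can never grow by more than $\gamma$. Fewer than $v-v'$ rows are left. Together with the $v'$ assignment equations, they admit a nonzero direction in which their values do not change. Move in this direction until another variable becomes integral, and repeat. □

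### 3.2 Fractional covers

A *cover* of a set of tasks gives weights $y_{jS}\ge0$ to pairs consisting of a processor $j$ and a set $S$ feasible upon it. Each task must lie in sets of total weight at least 1. The cover has *capacity* $b$ if $\sum_Sy_{jS}\le b$ for every $j$. We write $x_{ij}:=\sum_{S\ni i}y_{jS}$. Only sets of positive weight are considered part of a cover.

**Lemma 3** *In polynomial time one can either certify that the system has no feasible partitioning, or find a cover of capacity 6.*

*Proof* Let $\langle z\rangle$ denote $z$ truncated to its $\lceil\log n\rceil+2$ leading binary digits. Then $(1-\frac1{2n})z\le\langle z\rangle\le z$.

For each processor $j$, build a layered graph with source $(0,0,0)$. Node $(i-1,C,U)$ has an arc to $(i,C,U)$ that *skips* task $i$. If $C+Ud_i\le3\sigma_{ij}$, it also has an arc to

$$(i,\langle C+c_{ij}\rangle,\langle U+u_{ij}\rangle)$$

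that *takes* task $i$. There are $O(n)$ possible strings of leading digits and polynomially many exponents, so the graph has polynomial size.

Along a path, $C$ and $U$ are at most the true sums over the tasks taken. They are also at least half of these sums, because $(1-\frac1{2n})^n\ge\frac12$. Hence every feasible set is taken by some path, by Lemma 1(a), and every path takes a 6-admissible set.

The LP sends one unit of flow from the source to layer $n$ in each graph. For each task, it requires a total flow of 1 on the arcs that take it. A feasible partitioning yields a solution. Conversely, any solution decomposes into polynomially many paths. Splitting each path's set by Lemma 1(b) gives the cover. □

### 3.3 Removing the loose tasks

A cover is *tight* if every task in each of its sets is tight upon the corresponding processor.

**Lemma 4** *Given a cover of capacity 6, one can in polynomial time place some of the tasks feasibly upon 210 copies of each processor, and find a tight cover of capacity 12 for the others.*

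*Proof* Consider the tasks that have weight at least $1/2$ upon processors where they are loose. Normalizing this part of their weight gives a fractional assignment $x'\le2x$. For every processor $j$ and integer $k$, feasibility of the sets in the cover implies

$$\sum_iu_{ij}x'_{ij}\le12,\qquad\sum_{i:\,2^{k-1}<d_i\le2^k}\frac{c_{ij}}{2^k}\,x'_{ij}\le12.$$

Column sums are at most 2. Lemma 2 thus gives an integral assignment with 14 in place of 12.

The tasks that precede task $i$ upon its processor then have total WCET at most $56d_i$ and total utilization at most 14. As $70d_i\le210\sigma_i$, each processor receives a 210-admissible set, to which Lemma 1(b) applies.

Delete the placed tasks, and all loose occurrences of other tasks, from the cover. Doubling the weights gives the required tight cover. □

## 4 Platforms with few processor types

**Theorem 1** *For platforms with $K$ processor types, there is a deterministic polynomial-time algorithm with replication factor $O(K)$ at unit speed.*

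The main step concerns a single type.

**Lemma 5** *Given a tight cover of total weight at most $W$ upon processors of one type, where $W$ is a positive integer, the tasks can be partitioned into $O(W)$ feasible sets in time polynomial in the input size and $W$.*

We prove the lemma in Sections 4.1–4.4. For each task, let

$$I_i:=(\sigma_i,c_i],\qquad\rho_i:=\sigma_i/c_i.$$

Tightness gives $\rho_i<1/2$, $s_i\le\rho_i\le\frac32s_i$ and $d_i/2\in I_i$.

By (1), the intervals of a feasible set are pairwise disjoint. Conversely, suppose that the intervals of a set $S$ are pairwise disjoint. They then appear in index order, and each WCET is more than twice the previous one. Thus

$$\sum_{h\in S,\,h<i}c_h\le2\sigma_i\qquad\text{for all }i\in S.\tag{2}$$

### 4.1 Tasks of large utilization

Among the tasks with $u_i>4\rho_i$, write $h\prec i$ if $c_h\le\sigma_i$ and $u_h\le2\rho_i$. Then $h\prec i$ implies $c_h<c_i/2$ and $u_h<u_i/2$, so $\prec$ is a partial order.

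By (1), any feasible set of these tasks is a chain. An antichain therefore has at most $W$ elements. Dilworth's theorem gives a partition into at most $W$ chains, which can be computed by bipartite matching.

In a chain, the predecessors of $i$ have total utilization at most $4\rho_i\le6s_i$. Together with (2), this makes each chain 8-admissible. So $8W$ feasible sets suffice for these tasks.

We remove them from the cover, and assume from now on that $u_i\le4\rho_i$. In particular, $\rho_i>0$.

### 4.2 Ranks and blocks

Multiply all weights by 8. For a set $S$ of the cover, define

$$U_S(t):=\sum_{h\in S:\ \sigma_h<t}u_h.$$

Let $G_t(\theta)$ be the total weight of the sets with $U_S(t)\ge\theta$. This is the *rank* of the value $\theta$ at time $t$. It lies in $[0,8W]$, and is nondecreasing in $t$ and nonincreasing in $\theta$.

If $i\in S$, then $U_S$ is constant on $I_i$. By (1), its value there is between $u_i$ and $6\rho_i$. The *level* of $i$ in $S$ is the integer power of two $\theta$ with $\theta\le U_S(c_i)<2\theta$. Hence

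$$u_i<2\theta\le12\rho_i.\tag{3}$$

For each task $i$, let $\theta_i^*$ be the smallest level such that $i$ has weight at least 4 at levels up to $\theta_i^*$. The levels up to $\theta^*_i$ at which $i$ occurs are its *candidates*. For each candidate $\theta$, task $i$ has weight at least 4 at levels $\theta$ and above.

Define

$$\alpha_i:=\min_{\sigma_i\le t\le c_i}\max\{G_t(12\rho_i),\ G_{c_i}(12t/c_i)\},\qquad\beta_{i\theta}:=G_{c_i}(\theta),\tag{4}$$

and let $t_i$ attain the minimum. The function being minimized is a step function with polynomially many known breakpoints, so both values can be computed. Monotonicity and the choice $t=\sigma_i$ give

$$G_{\sigma_i}(12\rho_i)\le\alpha_i\le G_{c_i}(12\rho_i).\tag{5}$$

It follows that $\beta_{i\theta}-\alpha_i\ge4$ for every candidate $\theta$.

Informally, processors of rank above $\alpha_i$ carry little enough utilization to accept task $i$. Those of rank at most $\beta_{i\theta}$ have a budget large enough to absorb its utilization.

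A *block* of width $w\in\{1,2,4,\dots\}$ is an interval $(z,z+w]$, where $z\ge0$ is a multiple of $w$. Two blocks are nested or disjoint. For a candidate $\theta$ of task $i$, take the width $w$ with

$$4w\le\beta_{i\theta}-\alpha_i<8w,$$

and fix a block $Q_{i\theta}\subseteq(\alpha_i+2w,\beta_{i\theta}]$ of that width. For every block $Q=(z,z+w]$, of any width, these choices imply

$$Q_{i\theta}\subseteq Q\quad\Longrightarrow\quad\alpha_i>z-7w\ \text{ and }\ \beta_{i\theta}\le z+6w.\tag{6}$$

### 4.3 Choosing the levels

**Lemma 6** *One can choose in polynomial time a candidate $\theta_i$ for each task so that, with $Q_i:=Q_{i\theta_i}$, every block $Q$ of width $w$ has the following properties.*

*(a) For each $\theta$, the tasks with $\theta_i=\theta$ and $Q_i\subseteq Q$ have total utilization at most $11w\theta$.*

*(b) For each $t$, at most $6.5w$ tasks satisfy $t\in I_i$ and $Q_i\subseteq Q$.*

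*Proof* Write $Q=(z,z+w]$.

(a) Assign each task fractionally to its candidates, in proportion to its weight at these levels. The resulting fraction $x_{i\theta}$ is at most a quarter of the weight of $i$ at level $\theta$.

Fix $\theta$, and consider the tasks with candidate $\theta$ and $Q_{i\theta}\subseteq Q$. Let $t'$ and $t''$ be their smallest and largest WCETs. A set in which one of them has level $\theta$ satisfies $U_S(t'')\ge\theta$ and $U_S(t')<2\theta$. By (3), (5) and (6), such sets have total weight at most

$$G_{t''}(\theta)-G_{t'}(2\theta)\le(z+6w)-(z-7w)=13w.$$

Within one set, the tasks of level $\theta$ have total utilization below $2\theta$. Therefore

$$\sum_{i:\,Q_{i\theta}\subseteq Q}\frac{u_i}{w\theta}\,x_{i\theta}\le6.5.$$

Apply Lemma 2 to these rows. It suffices to use the blocks inside the smallest block that contains $(0,8W]$. Each variable occurs in at most one row of each width $w$, with coefficient at most $2/w$. Column sums are thus at most 4, and (a) follows.

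(b) Call a task with $Q_i\subseteq Q$ *present at $t$* if $t\in I_i$ and $G_t(12\rho_i)>z-7w$. Among the tasks present at $t$, let $\theta$ be the smallest $\theta_i$ and $\rho$ the largest $\rho_i$.

Each of these tasks has weight at least 4 in sets with $\theta\le U_S(t)<12\rho$. No set contains two of them, since their intervals intersect. By (6), the sets in question have total weight $G_t(\theta)-G_t(12\rho)\le13w$. So at most $13w/4$ tasks are present at any time.

Now consider the tasks with $Q_i\subseteq Q$ and $t\in I_i$ that are not present at $t$. Since $\alpha_i>z-7w$, definition (4) forces

$$G_{c_i}(12t/c_i)>z-7w$$

for each of them. Let $t'$ be their smallest WCET. Every such task $h$ has $t'\in I_h$ and $\rho_h<t/t'$. Consequently,

$$G_{t'}(12\rho_h)\ge G_{t'}(12t/t')>z-7w.$$

All these tasks are thus present at $t'$. Adding the two counts proves (b). □

### 4.4 The first-fit assignment

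Create two pools of bins. Each pool has 32 bins of each rank $r\in\{1,\dots,8W\}$. Task $i$ uses the pool given by the parity of $\log w_i$, where $w_i$ is the width of $Q_i$.

Process the tasks by increasing $w_i$, and for equal widths by increasing $\sigma_i$. Place task $i$ in any bin of its pool whose rank lies in $Q_i$, provided that:

- no task in the bin has an interval that meets $I_i$; and
- the tasks $h$ in the bin with $\theta_h=\theta_i$ have total utilization below $\theta_i$.

*A bin is always available.* Write $Q_i=(z,z+w_i]$. There are $32w_i$ bins to choose from, and every task $h$ already in them has $Q_h\subseteq Q_i$. By Lemma 6(a), the second condition excludes at most $11w_i$ bins.

Divide the tasks $h$ in these bins whose intervals meet $I_i$ into three families. Those with $\sigma_h\le\sigma_i$ share a point slightly above $\sigma_i$. Those with $c_h\ge c_i$ share the point $c_i$.

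Any other such task has $\sigma_i<\sigma_h<c_h<c_i$, and hence $\rho_h>\rho_i$. It was processed before $i$ and uses the same pool, so $w_h\le w_i/4$. Applying (6) to the block $Q_h$ gives

$$\alpha_h>z-\tfrac74w_i>\alpha_i.$$

We claim that $t_i\in I_h$. If $c_h\le t_i$, then by (4) and (5),

$$\alpha_h\le G_{c_h}(12\rho_h)\le G_{t_i}(12\rho_i)\le\alpha_i.$$

If $\sigma_h\ge t_i$, then $\rho_h\ge t_i/c_i$, and

$$\alpha_h\le G_{c_h}(12\rho_h)\le G_{c_i}(12t_i/c_i)\le\alpha_i.$$

Both cases contradict $\alpha_h>\alpha_i$, which proves the claim.

Each of the three families therefore has a common point. By Lemma 6(b), the first condition excludes at most $19.5w_i$ bins. Since $11+19.5<32$, a bin remains.

*Each bin is 110-admissible.* Let $h<i$ share a bin of rank $r$. Their intervals are disjoint, so $c_h\le\sigma_i$. Thus

$$G_{\sigma_i}(\theta_h)\ge G_{c_h}(\theta_h)\ge r>\alpha_i\ge G_{\sigma_i}(12\rho_i),$$

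which implies $\theta_h<12\rho_i$. By (3) and the second condition, each level $\theta$ contributes utilization less than $3\theta$ to the bin. Summing over powers of two, the predecessors of $i$ have total utilization at most $72\rho_i\le108s_i$. Together with (2), this gives 110-admissibility.

There are $512W$ bins, so Lemma 1(b) completes the proof of Lemma 5. □

*Proof of Theorem 1* Apply Lemmas 3 and 4. Give each remaining task to a type upon which it has weight at least $1/K$. For a type with $m'$ processors, restrict its sets to the tasks it received and multiply their weights by $K$. This is a tight cover of total weight at most $12Km'$. Lemma 5 places these tasks upon $O(Km')$ processors of that type. □

**Corollary 1** *The minimum number of identical unit-speed processors needed to partition a constrained-deadline sporadic task system can be approximated within a constant factor in deterministic polynomial time.*

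*Proof* Take the smallest $m\le n$ for which Lemma 3 returns a cover. This value is at most the optimum. The proof of Theorem 1 turns the cover into a partitioning upon $O(m)$ processors. □

## 5 Arbitrarily heterogeneous platforms

### 5.1 Thinning a cover

The next lemma selects a few sets upon every processor and leaves little uncovered in each of a number of prescribed groups. Repeated use of the local lemma follows the approach of [11]. The resampling rule is an instance of the partial resampling idea of Harris and Srinivasan [13], and we analyze it with the witness trees of Moser and Tardos [18].

**Lemma 7** *Let the tasks have sizes $w_i\in(0,1]$ and be partitioned into groups. Suppose that a cover of integer capacity $b$ is given, and that every group and every set of the cover has total size at most $B$, where $B\ge2$. In expected polynomial time one can select $O(b\log B)$ sets of the cover upon each processor so that the uncovered tasks of each group have total size less than 1.*

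*Proof* Let $L^*$ be the least power of two with $L^*\ge 1$ and $L^*>288\ln(L^*B)$. Then $L^*=O(\log B)$. Let $L_0\ge L^*$ be the least power of two that is also at least the number of sets in the cover.

Take $\lceil L_0y_{jS}\rceil$ duplicates of each set. Pad with empty sets until every processor holds exactly $(b+1)L_0$ sets. Initially all tasks are *active*.

We perform stages $L=L_0,L_0/2,\dots,2L^*$. At the start of stage $L$, every processor holds $(b+1)L$ sets, and every active task lies in at least $a_L$ of the sets held. Here

$$a_{L_0}:=L_0,\qquad a_{L/2}:=\left\lceil a_L/2-\sqrt{2L\ln(LB)}\right\rceil.$$

Clearly $a_L\le L$. Stage $L$ lowers the ratio $a_L/L$ by at most $\sqrt{8\ln(LB)/L}$. Doubling $L$ multiplies this bound by at most $\sqrt{2/3}$. The total decrease is thus below $6\sqrt{8\ln(L^*B)/L^*}<1$, so all the $a_L$, including $a_{L^*}$, are positive.

*One stage.* For each active task, designate $a_L$ sets that contain it. Pair the sets upon each processor, and toss a fair coin for each pair to decide which member survives. The *coins of a task* are those of the pairs containing its designated sets.

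A task is *bad* if fewer than $a_{L/2}$ of its designated sets survive. By Hoeffding's inequality, this has probability at most $\pi:=(LB)^{-4}$.

While some group has bad tasks of total size above $1/L$, take the first such group. Choose one of its bad tasks with probability proportional to size, and toss that task's coins again. When no such group remains, deactivate the bad tasks and keep the surviving sets.

Over all stages, each group loses total size at most $\sum_L1/L<1$. All tasks still active at the end are covered. It remains to bound the number of resampling steps in a stage.

*Running time.* Call two tasks *neighbors* if they share a coin or a group. Every task is its own neighbor. The neighbors of a task have total size at most $2BL+B\le3BL$.

For a resampling step, build a tree whose root is labeled by the task chosen. Scan the earlier steps backwards. Attach the task of each step as a child of a deepest node labeled by one of its neighbors, if there is such a node.

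Of two nodes with neighboring labels, the earlier step is strictly deeper. In particular, the children of a node have distinct labels. Moreover, if a step is in the tree, so are all earlier steps with neighboring labels. Hence different steps produce different trees.

A tree also determines, for each node, which toss of each of its coins was current and how many steps its group had performed before. Both are found by counting deeper nodes. Different nodes refer to disjoint tosses and to different steps.

Fix a tree $T$, and imagine all tosses drawn in advance. The probability that they make all nodes bad is at most $\pi^{|T|}$. Conditioned on the tosses and on the past, a step chooses a prescribed task $i$ with probability at most $Lw_i$. So $T$ occurs with probability at most the product of $q_i:=\pi Lw_i$ over its node labels.

The sum of these products over trees with root $i$ is at most $eq_i$. This follows by induction on a bound for the depth, since

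$$q_i\prod_{h\text{ neighbor of }i}(1+eq_h)\le q_i\exp(3e\pi BL^2)\le eq_i.$$

The expected number of steps is therefore at most $\sum_ieq_i\le n$. □

### 5.2 Unit speed

If $h<i$ are tight tasks in a feasible set, then $\frac23d_h<c_h\le s_id_i$ by (1). Thus

$$d_h<\tfrac32s_id_i<d_i/2.\tag{7}$$

**Theorem 2** *For unrelated processors, replication factor $O(\min\{\log n,\log\log\Delta\})$ at unit speed is achievable in expected polynomial time.*

*Proof* Apply Lemmas 3 and 4. By (7), each set of the tight cover has at most $B:=\min\{n,1+\log\Delta\}$ tasks. Apply Lemma 7 with unit sizes and singleton groups. No task remains uncovered. □

### 5.3 Speed $1+\varepsilon$

A small speedup bounds the relative slacks from below. We divide their range into $\ell$ classes, each spanning a factor $2^\ell$. Lemma 7 then uses $O(\ell)$ copies to shrink the utilization of every class by about that factor. After this, the classes can be served separately.

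**Theorem 3** *For unrelated processors and rational $\varepsilon\in(0,1/2]$, replication factor $O(\sqrt{\log(1/\varepsilon)})$ at speed $1+\varepsilon$ is achievable in expected time polynomial in the size of the input, including $\varepsilon$.*

*Proof* Set $c_{ij}:=\infty$ whenever $c_{ij}>d_i$, and then divide all WCETs by $1+\varepsilon$. A feasible system remains feasible, and it suffices to partition the new system at unit speed. Every finite WCET now has $s_{ij}\ge\varepsilon/2\ge2^{-\ell^2}$, where

$$\ell:=\left\lceil\sqrt{\log(2/\varepsilon)}\right\rceil\ge2.$$

Apply Lemmas 3 and 4 to obtain a tight cover of capacity 12.

*Classes.* A pair $(i,j)$ has *class* $g\in\{1,\dots,\ell\}$ if $2^{-g\ell}\le s_{ij}<2^{-(g-1)\ell}$. Its size is

$$w_{ij}:=\min\{1,2^{g\ell}u_{ij}\}.$$

Apply (1) to the last class-$g$ task of a set in the cover. It shows that the class-$g$ tasks of the set have total size at most $2^{\ell+1}+1$. Each set therefore has size at most $B_0:=\ell(2^{\ell+1}+1)$.

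The *windows* of class $g$ are the intervals $[2^{ag\ell},2^{(a+1)g\ell})$ for $a\in\mathbb Z$. By (7), successive class-$g$ deadlines in a set differ by a factor above 2. For $g\ge2$, the factor is above $2^{(g-1)\ell-1}\ge2^{g\ell/4}$. So a set has at most $n_g$ class-$g$ deadlines in one window, where $n_1:=\ell$ and $n_g:=4$ for $g\ge2$.

*Fallback processors.* Let $w_i^*$ be the smallest size such that task $i$ has weight at least $1/2$ upon processors with $w_{ij}\le w_i^*$. Normalize this part of its weight to obtain a fractional assignment $x'\le2x$.

For each processor $j$ we have $\sum_i(w_{ij}/B_0)x'_{ij}\le24$. For each processor, class $g$ and window, the corresponding variables $x'_{ij}$ sum to at most $24n_g$. Column sums are at most 2. Lemma 2 gives an assignment $\varphi$ under which each processor receives:

- total size at most $26B_0$; and
- at most $26n_g$ tasks of class $g$ in each window.

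*Thinning.* Put $w_i:=w_{i\varphi(i)}\le w_i^*$. Delete task $i$ from the sets upon processors with $w_{ij}<w_i$. It retains weight at least $1/2$, so doubling the weights gives a cover of capacity 24. Each of its sets satisfies $\sum_{i\in S}w_i\le B_0$.

Apply Lemma 7 with the groups $\varphi^{-1}(j)$ and $B=26B_0$. The selected sets occupy $O(\log B_0)=O(\ell)$ copies of each processor.

*Uncovered tasks.* Fix a processor $j$ and a class $g$. Consider the uncovered tasks in $\varphi^{-1}(j)$ that have class $g$ upon $j$. Their total size is below 1, so their total utilization is below $2^{-g\ell}$.

Split them into $52n_g$ parts. Each part uses only even or only odd windows, and has at most one task per window. Successive deadlines in a part differ by a factor above $2^{g\ell}$. For every task $i$ of a part, summing over its predecessors in that part gives

$$\sum_{h<i}(c_h+u_hd_i)\le2\cdot2^{-g\ell}d_i+2^{-g\ell}d_i\le3\sigma_i.$$

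By Lemma 1(b), the uncovered tasks need at most $156\sum_gn_g=O(\ell)$ further copies of each processor. □

## 6 Lower bounds

In this section, each task has one finite WCET and an *affinity set* of processors upon which it may run.

### 6.1 Tasks that behave as colors

Fix positive integers $k$ and $D$, and let $\Lambda:=16D$. A task with *color* $a\in\{1,\dots,k\}$ and *slot* $z\in\{1,\dots,D\}$ has parameters

$$d=\Lambda^{k((a-1)D+z)},\qquad p=\Lambda^ad,\qquad c=\left(1-\tfrac14\Lambda^{1-a}\right)d.$$

Any system of such tasks has $\Delta\le\Lambda^{k^2D}$.

**Lemma 8** *A set of these tasks is feasible at unit speed if they have one color and distinct slots. Otherwise it is infeasible even at speed $1+\Lambda^{-k}$.*

*Proof* Suppose the tasks have color $a$ and distinct slots. Each predecessor $h$ of task $i$ has $c_h+u_hd_i\le2\Lambda^{-a}d_i$. Since $2D\Lambda^{-a}d_i\le\sigma_i$, the set is 1-admissible.

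Two tasks with the same color and slot have demand at least $\frac32d$ at their common deadline $d$.

Finally, consider tasks of colors $a<a'$ with deadlines $d$ and $d'$. As $d\le d'/16$, the first task has demand at least $\frac34\Lambda^{-a}(d'-d)>\frac12\Lambda^{-a}d'$ at time $d'$. The second has demand at least $(1-\frac14\Lambda^{-a})d'$. The sum exceeds $(1+\Lambda^{-k})d'$. □

Each copy of a processor must therefore commit to one color. The resulting problem asks for many disjoint covers, as in domatic partition [12].

Lemma 8 also makes proposed partitionings of these instances easy to verify. Hence hardness of the gap problems below rules out the corresponding partitioning algorithms.

### 6.2 Dependence on the number of tasks

We use the hardness of set cover [9]. There is a constant $\gamma_0>0$ for which the following is NP-hard. Given a set system with $\nu$ sets and elements in total, and an integer $1\le g\le\nu$, distinguish whether $g$ sets suffice to cover it or more than $\gamma_0g\ln\nu$ are needed.

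**Theorem 4** *For some constant $\gamma>0$, it is NP-hard to distinguish feasible systems from systems that cannot be partitioned upon $\lfloor\gamma\log n\rfloor$ unit-speed copies of each processor.*

*Proof* Choose a prime $q$ with $2\nu\le q\le4\nu$, and let $t:=\lfloor q/(2g)\rfloor\ge q/(4g)$. Identify the sets with distinct elements of $\mathbb F_q$.

The processors are the points of $\mathbb F_q^2$. There are $t$ colors for each slope in $\mathbb F_q$, and one slot for each element of the set system. Create one task for every color and slot. Its affinity set is the union of the lines of its slope whose intercepts are sets containing its element. All parameters have polynomial length, and $n\le8\nu^3$.

Suppose that $g$ sets form a set cover. For every color and each of these sets, we want a private point upon the corresponding line. There are $qg$ such lines, each requested $t$ times. Two lines share at most one point. By the Cauchy–Schwarz inequality, any $s\le qg$ of them contain at least

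$$\frac{(sq)^2}{sq+s(s-1)}\ge\frac{sq}{2g}\ge st$$

points. Hall's theorem supplies the private points. Assign each task to the private point, for its color, of a chosen set containing its element. By Lemma 8, this partitioning is feasible.

Conversely, suppose that $\kappa$ copies suffice. Some color is hosted at no more than $\kappa q^2/(qt)\le4\kappa g$ points. Each point lies upon exactly one line of that color's slope, so these points yield a set cover of size at most $4\kappa g$. In the negative case, this forces $\kappa>\frac14\gamma_0\ln\nu=\Omega(\log n)$. □

### 6.3 Dependence on the speed and the deadline ratio

To match Theorem 3, we need instances with $k$ colors and only $D=2^{O(k)}$ slots that require $\Omega(k)$ copies. We use a long-code reduction in the style of [8], followed by random sparsification as in [20]. It rests on two published results.

**2-to-1 games [7,15].** A game has variable sets $V_1,V_2$, label sets $\Sigma_1,\Sigma_2$, and a multiset $E$ of constraints. A constraint joins $v\in V_1$ to $v'\in V_2$ and carries a map $\psi:\Sigma_1\to\Sigma_2$ under which each label has at most two preimages. It is satisfied if $\psi$ sends the label of $v$ to that of $v'$. For every $\eta'>0$ there are fixed label sets for which it is NP-hard to distinguish two cases: some labeling satisfies a fraction at least $1-\eta'$ of the constraints, or none satisfies more than $\eta'$.

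**Correlated spaces [19, Theorem 1.14 and Proposition 1.15].** The *influence* of a coordinate on a function is the expected variance of the function when all other coordinates are fixed. For all $\zeta,\omega>0$ there is $\xi\in(0,1)$ with the following property.

Let $(X_l,Y_l)$ be independent pairs of finitely valued random variables. Suppose that each pair has maximal correlation at most $1/2$, and that all its nonzero atom probabilities are at least $\omega$. If $F$ and $F'$ take values in $[0,1]$, and no coordinate $l$ has influence above $\xi$ on both, then

$$\mathbb E[F(X)F'(Y)]\ge(\mathbb EF)^2(\mathbb EF')^2-\zeta.\tag{8}$$

The bound in [19] is stated with a Gaussian quadrant probability. At correlation $1/2$, that probability is at least $(\mathbb EF)^2(\mathbb EF')^2$, by Borell's reverse hypercontractive inequality [5].

**Lemma 9** *Fix $k\ge10$ and a rational $\eta\in(0,1)$, and let $\delta:=2^{-8k-2}$. For sufficiently small $\eta'$, a game can be transformed in polynomial time into a set $P$ of $M\ge2k$ processors and efficiently samplable distributions $\mathcal D_1,\dots,\mathcal D_k$ on subsets of $P$, with these properties.*

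*(a) Two independent samples from $\mathcal D_a$ intersect with probability at most $16k^2/M$.*

*(b) In the positive case, $P$ can be colored so that, for every $a$, a sample from $\mathcal D_a$ contains a processor of color $a$ with probability at least $1-3\eta$.*

*(c) In the negative case, for every $a$ and every $A\subseteq P$ with $|A|\ge0.9M$, a sample from $\mathcal D_a$ lies inside $A$ with probability at least $\delta$.*

*Proof* Write $[k]:=\{1,\dots,k\}$ and $R:=\max\{|\Sigma_1|,|\Sigma_2|\}$. For each variable $v$, with label set $\Sigma$, and each $x\in[k]^\Sigma$, create $\deg(v)k^{R-|\Sigma|}$ processors named $(v,x)$. Each side of the game contributes $M/2=|E|k^R$ processors.

Put $r:=2k$ and $\Omega:=[k]^r$. To sample from $\mathcal D_a$, first choose a uniformly random constraint $(v,v',\psi)$. We shall draw matrices $X\in\Omega^{\Sigma_1}$ and $Y\in\Omega^{\Sigma_2}$, with $r$ rows and one column per label.

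Call a column *deficient* if it does not contain $a$. For each $l\in\Sigma_2$, consider two events:

- column $l$ of $Y$ is deficient;
- some column of $X$ in $\psi^{-1}(l)$ is deficient.

Under the uniform distribution, their probabilities are $\mu\le e^{-2}$ and $\mu'\le2e^{-2}$. Couple the two sides so that the first event alone holds with probability $\mu$, the second alone with probability $\mu'$, and neither holds otherwise. Given the case, draw the two sides independently and uniformly subject to it. Do this independently for all $l$.

Each of $X$ and $Y$ is then uniformly distributed. For each $l$, the two sides depend on each other only through the indicators of the events. Their maximal correlation is therefore

$$\sqrt{\frac{\mu\mu'}{(1-\mu)(1-\mu')}}\le\frac12.$$

Next, independently replace each column by a uniform one with probability $\eta$. For each row $x$ of $X$, independently choose a random processor named $(v,x)$. Do the same for $Y$ and $v'$. The chosen processors form the sample.

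(a) Each choice is uniform over its side. The probability of an intersection is at most $2r^2/(M/2)=16k^2/M$.

(b) Take $\eta'\le\eta$ and a labeling that satisfies a fraction $1-\eta'$ of the constraints. Color $(v,x)$ by the entry of $x$ at the label of $v$. With probability at least $1-3\eta$, the chosen constraint is satisfied and neither of the two labeled columns is replaced. These columns are then not both deficient, so color $a$ appears.

(c) Let $f_v(x)$ be the fraction of processors named $(v,x)$ that lie in $A$. For a matrix $X$, let $F_v(X)$ be the expected product of $f_v$ over its rows after the random column replacements. The sample for a constraint $(v,v',\psi)$ lies in $A$ with probability $\mathbb E[F_v(X)F_{v'}(Y)]$. Also, $\mathbb EF_v=(\mathbb Ef_v)^r$.

The average of $(1-\mathbb Ef_v)+(1-\mathbb Ef_{v'})$ over constraints is at most $1/5$. Thus at least $3/5$ of the constraints have $\mathbb Ef_v,\mathbb Ef_{v'}\ge1/2$.

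Apply (8) with $\zeta=2^{-4r-1}$, treating the columns in $\psi^{-1}(l)$ as a single coordinate. The resulting $\xi$ depends only on $k$. Call a constraint *influential* if some $l$ has influence above $\xi$ on both of its functions.

The replacements multiply the degree-$s$ part of the orthogonal (Efron–Stein) decomposition by $(1-\eta)^s$. Hence the column influences on $F_v$ sum to at most $\max_s s(1-\eta)^{2s}\le1/\eta$. So at most $2/(\eta\xi)$ labels of $v$ have influence above $\xi/2$. Give $v$ one of these labels at random, or any label if there is none.

The influence of two columns together is at most the sum of their influences. Each influential constraint is therefore satisfied with probability at least $(\eta\xi/2)^2$. For $\eta'\le(\eta\xi)^2/40$, at most $1/10$ of the constraints can be influential.

For at least half of the constraints, (8) now gives probability at least $2^{-4r-1}$. The overall probability is at least $2^{-4r-2}=\delta$. □

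**Theorem 5** *There is a constant $\gamma>0$ with the following property. Fix $\varepsilon\in(0,1/2]$, $\Delta_0\ge4$, and an integer $\kappa$ with*

$$1\le\kappa\le\gamma\min\left\{\sqrt{\log(1/\varepsilon)},\ \log\log\Delta_0\right\}.$$

*Unless NP ⊆ BPP, no randomized polynomial-time algorithm has replication factor $\kappa$ at speed $1+\varepsilon$, even on systems with $\Delta\le\Delta_0$.*

*Proof* Set

$$k:=10\kappa,\qquad\delta:=2^{-8k-2},\qquad D:=40960k^3/\delta^2,\qquad\eta:=\delta/(480k^2D).$$

Then $\log\Lambda^k=O(\kappa^2)$ and $\log\log\Lambda^{k^2D}=O(\kappa)$. For small enough $\gamma$, we have $\varepsilon\le\Lambda^{-k}$ and $\Lambda^{k^2D}\le\Delta_0$.

Apply Lemma 9, and draw $H:=16M/\delta$ independent samples from each $\mathcal D_a$. Discard every sample that intersects at least $D$ other samples of its color. By Lemma 9(a) and Markov's inequality, the expected number discarded is at most

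$$kH\cdot\frac{16k^2H}{MD}=\frac M{10}.$$

Greedily give slots in $\{1,\dots,D\}$ to the remaining samples, so that intersecting samples of one color have different slots. Each becomes a task of Section 6.1, with the sample as its affinity set. Finally, add $\lfloor M/(kD)\rfloor$ *spare* processors upon which every task may run.

*Positive case.* Use the coloring of Lemma 9(b). The expected number of tasks whose sample contains no processor of their color is at most $3\eta kH=M/(10kD)$. With probability at least $0.9$, each of these tasks can have its own spare processor. Assign every other task to a processor of its color in its sample. By Lemma 8, the partitioning is feasible at unit speed.

*Negative case.* Fix a color and a set $A\subseteq P$ with $|A|\ge0.9M$. By Lemma 9(c) and the Chernoff bound, fewer than $8M$ samples of that color lie inside $A$ with probability at most $e^{-2M}$. There are at most $k2^M$ choices of the color and $A$. Also, with probability at least $0.9$, at most $M$ samples are discarded. So with probability at least $0.8$, every such $A$ contains the samples of at least $7M$ tasks of each color.

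Suppose that this holds, and that $\kappa$ copies at speed $1+\varepsilon$ suffice. By Lemma 8, some color is hosted by at most $\kappa M/k=M/10$ processors of $P$. Take $A$ to be the other processors of $P$. At least $7M$ tasks of this color must then use copies of spare processors. But each copy holds at most $D$ tasks, so together they hold at most $\kappa M/k=M/10$. This is a contradiction.

Running the assumed algorithm and checking its output by Lemma 8 thus distinguishes the two cases of the game with bounded error. □

## 7 Summary and conclusions

We have determined, up to constant factors and under standard complexity assumptions, how many copies of each unrelated processor are needed to partition constrained-deadline tasks in polynomial time. The answer is $\Theta(\sqrt{\log(1/\varepsilon)})$ at fixed speed $1+\varepsilon$, and $\Theta(\log n)$ at unit speed. For a fixed number of processor types, a constant number of copies suffices without any speedup.

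Our constants are large and have not been optimized, and we make no claim about practical performance. We leave open the best dependence on the number of types, and the optimal speedup when no additional processors are allowed.
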